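\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,booktabs}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Feasibility Guarantees for Mini-Batch Transceiver Learning in Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study learned transceivers for over-the-air federated learning (FL) whose average power budget $\bar P$ is enforced only by a ReLU penalty of weight $\gamma$ on the mean power of a mini-batch of $B$ channels.
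We ask what this penalty guarantees about feasibility.
We prove that the minimizers of the training loss meet the budget in expectation under every fading law if and only if $4\gamma\bar P\geq(1+\frac{1}{B-1})^{B-1}$.
Mini-batching thus multiplies the classical exact penalty weight by a factor that increases to $e$ with the batch size.
We then determine the worst-case probability that a device exceeds its budget over $T$ communication rounds, obtaining its exact exponent in $T$ and, when $T$ divides $B$, its exact value.
The guarantees extend to any trained network after a calibration of its power caps that never increases the loss.
Our main tool is a new sharp tail inequality, which contains the identically distributed case of Feige's inequality as its endpoint.
We also bound the aggregation error relative to the design that knows all future channels, and show that under Rayleigh fading the large-batch threshold is twice the Lagrange multiplier.
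\end{abstract}

\begin{IEEEkeywords}
Federated learning, over-the-air computation, exact penalty, Feige's inequality.
\end{IEEEkeywords}

\section{Introduction}

Over-the-air computation (AirComp) allows the edge devices of a federated learning (FL) system to upload their gradients simultaneously, with the channel performing the summation.
Fading and noise distort this sum.
The resulting mean squared error (MSE) depends on the transmit powers and the receive normalizing factor, and a long-term power budget couples these choices across communication rounds \cite{cao2020,cao2022}.

The authors in \cite{zou} showed that the time-average MSE controls a convergence bound for over-the-air FL.
To minimize it without knowing future channels, they trained a knowledge-guided neural network that maps the current channel state information (CSI) to a transceiver.
The last layer of this network enforces the maximum power constraint.
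The average power constraint appears only in the training loss, as a ReLU of the amount by which the mean power of a mini-batch exceeds the budget.
The reported feasible probabilities lie between $99.66\%$ and $100\%$.

\subsection{Motivation and Contributions}

These figures raise a question that, to our knowledge, has not been studied: \emph{how large must the penalty parameter $\gamma$ be for a batch size $B$, and what feasible probability does the pair $(\gamma,B)$ guarantee?}
Classical exact penalty theory does not give the answer, because the ReLU acts on a random batch average.
By Jensen's inequality, this penalty is larger than its full-batch counterpart, so one might expect a smaller $\gamma$ to suffice.
However, feasibility depends on the slope of the penalty, and a transceiver that overspends on average may exceed the budget in only a minority of the batches.

Our contributions are listed below, for a common budget $\bar P$.
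\begin{itemize}
\item We show that the smallest penalty parameter that enforces the budget under every fading law is
\[
\gamma_B^*=\frac{1}{4\bar P}\Big(1+\frac1{B-1}\Big)^{B-1}.
\]
It is independent of the number of devices, the noise power, and the maximum power.
It increases to $e/(4\bar P)$ with $B$, although the full-batch value is $1/(4\bar P)$.

\item For $\gamma\geq\gamma_B^*$, we bound the probability that a device exceeds its budget over $T$ rounds by an explicit exponential in $T$, and prove that the exponent is optimal for every $B$ and $\gamma$.
The bound holds for any trained network once one power cap per device has been calibrated.

\item We derive these guarantees from a sharp inequality that converts a bound on one lower-tail probability of $B-1$ independent and identically distributed (i.i.d.) nonnegative variables into a large deviation bound.
Its proof is self-contained.

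\item We show that the minimizers of the loss are within $O(B^{-1/2})$ of the MSE achievable with the CSI of all rounds.
For Rayleigh fading with binding budgets, we find the large-batch limits of the power margin, the MSE, and the violation probability.
\end{itemize}

\subsection{Related Works}

\subsubsection{Power control for AirComp}
The authors in \cite{cao2020} obtained regularized channel inversion as the optimal policy under average power constraints.
Finite-horizon designs for FL were developed in \cite{cao2022,zou}.
We take the model, the structure mapping layer, and the loss from \cite{zou}, where feasibility was assessed by simulation.

\subsubsection{Learning under average constraints}
The authors in \cite{eisen,lee,sun} trained resource allocation networks by primal-dual methods, which adapt the multipliers instead of fixing a penalty.
For deterministic problems, a distance penalty is exact once its weight exceeds the Lipschitz constant of the objective \cite{clarke}.
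Closest to our question, the authors in \cite{bosak} analyzed smooth penalty-barrier functions evaluated on mini-batches.
They bounded the Jensen gap and showed that the transformed constraints imply the original ones, but gave no feasibility guarantee for the trained model.
These works provide neither an exact mini-batch penalty weight nor a finite-horizon feasible probability.

\subsubsection{Small-deviation inequalities}
Feige \cite{feige} conjectured that the sum of $n$ independent nonnegative variables with means at most one is less than $n+1$ with probability at least $1/e$.
The i.i.d. case was treated in \cite{egozcue}.
The sharp bound $(n/(n+1))^n$ was proved in \cite{fu,nie} using the mean test of \cite{vlassis}.
The author in \cite{ling} proved the more general conjecture of Samuels by tracking the mean of the sum conditioned on the lower-tail event, and the authors in \cite{han} refined the bound in terms of this conditional mean.
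We borrow the idea of tracking that quantity from \cite{ling}.
The theorems cited here concern thresholds above the mean.
By following the conditional mean along an exponential family, we obtain the sharp exponent for deviations below the mean.

\subsection{Organization and Notations}

Section II introduces the model and the loss.
Section III analyzes feasibility, and Section IV treats the MSE and the large-batch limit.
Section V evaluates the formulas, and Section VI concludes.

We write $(x)_+=\max\{x,0\}$, $\ind\{\cdot\}$ for an indicator, and $Q(\cdot)$ for the standard Gaussian tail function.
The binary relative entropy is $d(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.

\section{System Model}

\subsection{Over-the-Air Aggregation}

There are $K$ single-antenna devices and one server.
The channel vectors $\bm h(t)\in\mathbb{C}^K$ are i.i.d. over the rounds $t=1,2,\ldots$, and their common distribution, called the fading law, is arbitrary.
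With transmit powers $p_k$, receive normalizing factor $\eta\in(0,\infty]$, and noise power $\sigma^2>0$, the aggregation error of a round is measured by \cite{zou}
\begin{align}\label{mse}
\MSE=\sum_{k=1}^K\bigg(\frac{\sqrt{p_k}|h_k|}{\sqrt\eta}-1\bigg)^2+\frac{\sigma^2}{\eta},
\end{align}
where $1/\infty=0$.
Given budgets $0<\bar P_k<P_k^{\max}<\infty$, the powers used in $T$ rounds should satisfy
\begin{align}\label{budget}
0\leq p_k(t)\leq P_k^{\max},\qquad \frac1T\sum_{t=1}^Tp_k(t)\leq\bar P_k,\qquad\forall\,k,\ \forall\,t.
\end{align}

\subsection{Learned Transceiver and Training Loss}

A \emph{policy} $\pi$ is a measurable map from the current channel $\bm h$ to $(p_1,\ldots,p_K,\eta)$ such that $0\leq p_k\leq P_k^{\max}$ and $M(\pi)\triangleq\E[\MSE]$ is finite.
The network of \cite{zou}, with its normalization statistics frozen, is one such map.
It predicts $\eta$ and dual variables $\mu_k\geq0$ from $\bm h$, and then applies the structure mapping layer
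\begin{align}\label{layer}
p_k=\min\bigg\{\bigg(\frac{\sqrt\eta|h_k|}{|h_k|^2+\mu_k\eta}\bigg)^2,P_k^{\max}\bigg\}.
\end{align}
For a batch size $B\geq2$ and a penalty parameter $\gamma>0$, the expected training loss of \cite{zou} is
\begin{align}\label{loss}
L(\pi)=M(\pi)+\gamma\sum_{k=1}^K\E\bigg[\bigg(\frac1B\sum_{t=1}^Bp_k(t)-\bar P_k\bigg)_+\bigg].
\end{align}
Its infimum over all policies is denoted by $L^*$.
The \emph{feasible probability} of a policy is the probability that \eqref{budget} holds.
The \emph{violation probability} of device $k$ is $\Prob\{\sum_{t=1}^Tp_k(t)>T\bar P_k\}$.
Throughout, we let
\begin{align}
a=1-\frac1B,\qquad \kappa_B=a^{B-1},\qquad \gamma_B^*=\frac{1}{4\kappa_B\min_k\bar P_k}.
\end{align}
The constant $\kappa_B$ decreases from $1/2$ to $1/e$ as $B$ grows.

\section{Feasibility Analysis}

We first introduce two tools, and then determine the critical penalty parameter and the worst-case violation probability.

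\subsection{Preliminary}

\subsubsection{Power cap calibration}
\emph{Clipping} device $k$ at level $c$ means replacing $p_k$ by $\min\{p_k,c\}$ while keeping $\eta$.
In \eqref{layer}, this amounts to lowering the cap $P_k^{\max}$ to $c$.
Its effect on the penalty is governed by
\begin{align}\label{G}
G_k(x)=\Prob\bigg\{x+\sum_{t=1}^{B-1}\min\{p_k(t),x\}>B\bar P_k\bigg\}.
\end{align}
This function is nondecreasing, left-continuous, and zero for $x\leq\bar P_k$.
In particular, the maximum in Algorithm~\ref{alg} exists.

\begin{definition}\label{def}
A policy is \emph{calibrated} if, for every $k$, there is $c_k\geq\bar P_k$ such that $p_k\leq c_k$ almost surely and $4\gamma c_kG_k(c_k)\leq1$.
\end{definition}

\begin{algorithm}[t]
\caption{Power cap calibration}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: A policy $\pi$, the fading law, $\gamma$, and $B$.
\STATE For each $k$, find $c_k=\max\{x\in[\bar P_k,P_k^{\max}]:4\gamma xG_k(x)\leq1\}$.
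\STATE \textbf{Output}: The policy $\pi$ with each device $k$ clipped at $c_k$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop}
Algorithm~\ref{alg} returns a calibrated policy and does not increase $L$.
Moreover, in any class of policies closed under clipping, every local minimizer of $L$ is calibrated, where locality refers to the $L^\infty$ distance between power functions.
\end{proposition}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

The class of all policies is closed under clipping, and so is any fixed network architecture in which the caps in \eqref{layer} are trainable.

\subsubsection{A sharp tail inequality}
Calibration constrains one probability that involves $B-1$ rounds.
The following theorem turns it into a bound for any number of rounds.

\begin{theorem}\label{tail}
Let $Z_1,Z_2,\ldots$ be i.i.d. nonnegative random variables, and let $0<\beta\leq a$.
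If
\begin{align}\label{hyp}
\Prob\{Z_1+\cdots+Z_{B-1}<B\}\leq\beta^{B-1},
\end{align}
then
\begin{align}\label{concl}
\Prob\{Z_1+\cdots+Z_T\leq T\}\leq e^{-T d(a\|\beta)},\qquad\forall\,T\geq1.
\end{align}
The exponent is attained when $Z_1=0$ with probability $\beta$ and $Z_1=B$ otherwise.
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{remark}
Theorem~\ref{tail} implies the i.i.d. case of the inequality of \cite{fu,nie}, namely
\begin{align}\label{feige}
\E[Z_1]\leq1\quad\Longrightarrow\quad\Prob\{Z_1+\cdots+Z_{B-1}<B\}\geq\kappa_B.
\end{align}
To see this, truncate the variables at $B$, which does not change this probability.
If it were below $\kappa_B$, then \eqref{concl} would hold for some $\beta<a$, and its left side would tend to zero.
For bounded variables with mean at most one, this contradicts the central limit theorem.
\end{remark}

\subsection{Critical Penalty Parameter}

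\begin{theorem}\label{threshold}
Fix $K$, $\sigma^2$, the power budgets, and $B\geq2$.
\begin{itemize}
\item If $\gamma\geq\gamma_B^*$, then under every fading law, every calibrated policy satisfies $\E[p_k]\leq\bar P_k$ for all $k$.
In addition, every policy $\pi$, calibrated or not, satisfies
\begin{align}\label{errorbound}
\sum_{k=1}^K\Big(\gamma\kappa_B-\frac1{4\bar P_k}\Big)\big(\E[p_k]-\bar P_k\big)_+\leq L(\pi)-L^*.
\end{align}
\item If $\gamma<\gamma_B^*$, then there is a two-state fading law under which $L$ has a global minimizer of the form \eqref{layer}, and every global minimizer has $\E[p_k]>\bar P_k$ for some $k$.
The feasible probability of every global minimizer then tends to zero as $T\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{remark}
Lowering a transmit power at level $x$ increases \eqref{mse} at a rate of at most $1/(4x)$.
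Hence, with the full-batch penalty $\gamma(\E[p_k]-\bar P_k)_+$, clipping strictly improves any overspending policy once $\gamma\geq1/(4\bar P_k)$.
No smaller value works, since a single device with the static gain $|h_1|^2=\sigma^2/\bar P_1$ has optimized MSE $1/(1+p_1/\bar P_1)$.
Mini-batching therefore costs exactly the factor $1/\kappa_B\in[2,e)$.
\end{remark}

\begin{remark}
The first part of Theorem~\ref{threshold} uses no other property of \eqref{mse}.
Suppose that a per-round objective increases at a rate of at most $\Lambda$ when a power above its budget is lowered.
The same proof, with $\Lambda$ in place of $1/(4x)$, shows that every $\gamma>\Lambda/\kappa_B$ enforces the budgets.
For instance, $\gamma=e/\min_k\bar P_k$ suffices at every batch size for maximizing the sum rate, in nats, with interference treated as noise.
\end{remark}

\subsection{Worst-Case Violation Probability}

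Let $V_{k,T}$ be the supremum of the violation probability of device $k$ over all fading laws and all calibrated policies.

\begin{theorem}\label{violation}
Suppose that $4\gamma\bar P_k>1$, and let $\beta_k=(4\gamma\bar P_k)^{-1/(B-1)}$.
\begin{itemize}
\item If $\beta_k\leq a$, which holds whenever $\gamma\geq\gamma_B^*$, then for every $T\geq1$,
\begin{align}\label{sandwich}
\Prob\big\{\mathrm{Bin}(T,1-\beta_k)<T/B\big\}\leq V_{k,T}\leq e^{-Td(a\|\beta_k)}.
\end{align}
Consequently, $\lim_{T\to\infty}-\frac1T\ln V_{k,T}=d(a\|\beta_k)$.
\item If $T$ divides $B$, then $V_{k,T}=(4\gamma\bar P_k)^{-T/(B-1)}$.
\end{itemize}
Both statements remain true when the supremum is restricted to global minimizers of $L$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\begin{remark}
By the union bound, every calibrated network has feasible probability at least $1-\sum_kV_{k,T}$.
This holds regardless of its size and of how well it has been trained.
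\end{remark}

\section{MSE Analysis and Large-Batch Limit}

We now turn to the aggregation error, and to the behavior of the penalty under a fixed fading law.

\subsection{Comparison with the Offline Design}

Let $M_T^{\mathrm{off}}$ be the infimum of the expected time-average MSE over all designs that know $\bm h(1),\ldots,\bm h(T)$ in advance and satisfy \eqref{budget}.
The alternating optimization algorithm of \cite{zou} is one such design.

\begin{theorem}\label{cost}
For every fading law, policy $\pi$, horizon $T$, and $\alpha\geq0$,
\begin{align}\label{costbound}
M(\pi)\leq(1+\alpha)M_T^{\mathrm{off}}+\frac{\gamma}{\sqrt B}\sum_{k=1}^KP_k^{\max}e^{-2B(\alpha\bar P_k/P_k^{\max})^2}+L(\pi)-L^*.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

\begin{remark}
Let $\bar P_k=\bar P$ and $P_k^{\max}=\rho\bar P$ for all $k$.
Given $\zeta\in(0,1)$, choose $B=T\geq2$ and $\gamma=K/(4\bar P\zeta)$.
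By Theorems~\ref{violation} and~\ref{cost}, every calibrated policy has feasible probability at least $1-\zeta$ and satisfies
\[
M(\pi)\leq\bigg(1+\rho\sqrt{\frac{\ln(K^2/\zeta)}{2T}}\bigg)M_T^{\mathrm{off}}+\frac{\rho}{4\sqrt T}+L(\pi)-L^*.
\]
A well-trained network that sees only the current CSI can thus be both reliable and close to the offline design, as observed in \cite{zou}.
\end{remark}

\subsection{Large Batches under Rayleigh Fading}

\begin{assumption}[\textbf{Binding budgets}]\label{binding}
The channels of the devices undergo independent Rayleigh fading.
There are constants $\mu_k^*>0$ and a policy $\pi^*$ that minimizes $\MSE+\sum_k\mu_k^*p_k$ for almost every $\bm h$ and satisfies $\E[p_k^*]=\bar P_k$ for all $k$.
\end{assumption}

These are the optimality conditions for minimizing $M(\pi)$ subject to $\E[p_k]\leq\bar P_k$ when all multipliers are positive (cf.\ \cite{cao2020}).

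\begin{theorem}\label{rayleigh}
Under Assumption~\ref{binding}, fix $\gamma>\max_k\mu_k^*$, and let $v_k^2=\Var(p_k^*)$ and $z_k=Q^{-1}(\mu_k^*/\gamma)$.
Then $v_k>0$.
If the policies $\pi_B$ minimize \eqref{loss} to within $o(B^{-1/2})$ as $B\to\infty$, then
\begin{align}\label{limit}
\sqrt B\big(\bar P_k-\E[p_k]\big)\to v_kz_k,\qquad
\sqrt B\big(M(\pi_B)-M(\pi^*)\big)\to\sum_{k=1}^K\mu_k^*v_kz_k.
\end{align}
If also $T/B\to\tau\in(0,\infty)$, the violation probability of device $k$ tends to $Q(\sqrt\tau z_k)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appE}.
\end{proof}

\begin{remark}
For $T=B$, the limiting violation probability is $\mu_k^*/\gamma$, which is the critical fractile familiar from the newsvendor problem \cite{arrow}.
The sign of $z_k$ changes at $\gamma=2\mu_k^*$.
Hence, for $\max_k\mu_k^*<\gamma<2\max_k\mu_k^*$, the full-batch penalty is exact, yet the mini-batch minimizers overspend for all sufficiently large $B$.
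\end{remark}

\section{Numerical Results}

Table~\ref{tab} evaluates our formulas for the horizon $T=200$ used in \cite{zou}, with a common budget $\bar P$.
No network is trained here, and the value $\gamma\bar P=10$ is our own choice.
With $B=20$ and $K=20$, every calibrated network has feasible probability above $99.999\%$ under every fading law.
With the same $\gamma$ and $B=1000$, even an exact minimizer of the loss can exceed a budget in about $48\%$ of the FL runs.
The batch size should therefore be chosen jointly with the penalty parameter and the horizon.

\begin{table}[h]
\centering
\caption{Critical penalty, and worst-case violation probability for $\gamma\bar P=10$ and $T=200$}\label{tab}
\begin{tabular}{ccccc}
\toprule
Batch size $B$ & $20$ & $50$ & $200$ & $1000$\\
\midrule
$\gamma_B^*\bar P$ & $0.663$ & $0.673$ & $0.678$ & $0.679$\\
$V_{k,T}$ & $\leq4.9\times10^{-7}$ & $\leq3.6\times10^{-3}$ & $0.0245$ & $0.478$\\
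\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We characterized what a mini-batch ReLU penalty guarantees about the power budgets of a learned AirComp transceiver.
The critical penalty parameter exceeds its full-batch value by a factor that tends to $e$ in the worst case, and by a factor of two for large batches under Rayleigh fading.
Above the critical value, a sharp extension of the i.i.d.\ Feige inequality gives the exact worst-case exponent of the violation probability.
Our results concern the expected loss and independent rounds.
The error from estimating $G_k$ with finitely many samples, and temporally correlated fading, are left for future work.

\appendix

\subsection{Proof of Theorem~\ref{tail}}\label{appA}

Replacing $Z_t$ by $\min\{Z_t,B\}$ preserves \eqref{hyp} and can only increase the left side of \eqref{concl}.
We may thus assume that the variables are bounded.
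Let $n=B-1$ and $S=Z_1+\cdots+Z_n$.
If $\Prob\{S<B\}=0$, then $Z_1\geq B/n>1$ almost surely and \eqref{concl} is trivial.
Assume from now on that $\Prob\{S<B\}>0$.

For $s\in\mathbb R$, let $\Prob_s$ make the $Z_t$ i.i.d.\ with density proportional to $e^{sz}$ relative to their original law.
Define the smooth functions
\[
b(s)=\Prob_s\{S<B\}^{1/n},\quad \nu(s)=\E_s[Z_1],\quad m(s)=\E_s[Z_1\mid S<B],\quad \ell=\nu-m.
\]
By symmetry, $\E_s[S\mid S<B]=nm$.
Differentiation in $s$ gives
\begin{align}\label{derivs}
b'=-\ell b,\qquad \nu'=\Var_s(Z_1),\qquad m'=\E_s[Z_1(S-nm)\mid S<B].
\end{align}
By symmetry again, $m'=\Var_s(S\mid S<B)/n\geq0$.
We need the following lemma, whose proof is deferred to Appendix~\ref{appF}.

\begin{lemma}\label{ode}
For all $s$, we have $\ell\geq0$ and $\ell'+\ell^2\geq B(1-m)\ell$.
\end{lemma}

Since $\Prob\{S<B\}>0$, there are $x<y<B/n$ with $\Prob\{Z_1\leq x\}>0$.
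For $s<0$, we have $\Prob_s\{Z_1>y\}\leq e^{s(y-x)}/\Prob\{Z_1\leq x\}$.
Therefore $b(s)\to1$ as $s\to-\infty$.

By Lemma~\ref{ode} and \eqref{derivs},
\[
\Big(\frac\ell b\Big)'=\frac{\ell'+\ell^2}{b}\geq B(1-m)\Big(\frac1b\Big)',\qquad\Big(\frac1b\Big)'=\frac\ell b\geq0.
\]
We integrate over $[u,s]$.
As $m$ is nondecreasing and $\ell(u)\geq0$, this gives
\[
\frac{\ell(s)}{b(s)}\geq B\big(1-m(s)\big)\Big(\frac1{b(s)}-\frac1{b(u)}\Big).
\]
Letting $u\to-\infty$ yields $\ell\geq B(1-m)(1-b)$.
Wherever $b<1$, it follows that
\begin{align}\label{key}
\nu-1=\ell-(1-m)\geq\ell\Big(1-\frac1{B(1-b)}\Big)=\ell\,\frac{a-b}{1-b}=\frac{\mathrm d}{\mathrm ds}\,d\big(a\|b(s)\big).
\end{align}

By \eqref{hyp}, $b(0)\leq\beta\leq a$.
Hence there is $s_0\leq0$ with $b(s_0)=a$, and $b\leq a<1$ on $[s_0,0]$.
The derivative of $\ln\E[e^{s(Z_1-1)}]$ is $\nu(s)-1$, so \eqref{key} gives
\[
-\ln\E[e^{s_0(Z_1-1)}]=\int_{s_0}^0(\nu(s)-1)\,\mathrm ds\geq d\big(a\|b(0)\big)\geq d(a\|\beta).
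\]
Markov's inequality applied to $\exp(s_0\sum_{t=1}^T(Z_t-1))$ proves \eqref{concl}.

For the two-point law in the statement, \eqref{hyp} is an equality and the left side of \eqref{concl} is $\Prob\{\mathrm{Bin}(T,1-\beta)\leq T/B\}$.
By Cram\'er's theorem, its exponent is $d(1/B\|1-\beta)=d(a\|\beta)$.

\subsection{Proofs of Proposition~\ref{prop} and Theorem~\ref{threshold}}\label{appB}

We use two further lemmas, also proved in Appendix~\ref{appF}.

\begin{lemma}\label{clip}
If $\pi'$ is obtained from $\pi$ by clipping device $k$ at $c\in[\bar P_k,P_k^{\max}]$, then
\begin{align}\label{clipeq}
L(\pi)-L(\pi')\geq\int_c^{P_k^{\max}}\Prob\{p_k>x\}\Big(\gamma G_k(x)-\frac1{4x}\Big)\mathrm dx.
\end{align}
\end{lemma}

\begin{lemma}\label{twostate}
Fix $k$ and $b\in(0,1)$ with $4\gamma\bar P_kb^{B-1}<1$.
There are $\epsilon>0$ and a fading law with two states, of probabilities $b$ and $1-b$, such that $L$ has a global minimizer of the form \eqref{layer}.
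Every global minimizer uses $p_k=(1+\epsilon)\bar P_k$ in the first state and $p_k=(1-(B-1)\epsilon)\bar P_k$ in the second.
\end{lemma}

\noindent\textbf{Proof of Proposition~\ref{prop}.}
Let $c_k$ be the cap found by Algorithm~\ref{alg}.
Clipping at $c_k$ changes neither $G_k(c_k)$ nor the functions $G_j$ with $j\neq k$, so the output is calibrated.
For $c_k<x\leq P_k^{\max}$, we have $\gamma G_k(x)>1/(4x)$.
Applying Lemma~\ref{clip} to one device at a time shows that $L$ does not increase.

If $\pi$ is not calibrated, then $\operatorname{ess\,sup}p_k>c_k$ for some $k$.
By Lemma~\ref{clip}, clipping at any level in $[c_k,\operatorname{ess\,sup}p_k)$ strictly decreases $L$.
Such a change can be arbitrarily small in $L^\infty$, so $\pi$ is not a local minimizer.

\medskip
\noindent\textbf{Proof of Theorem~\ref{threshold}.}
For $x>\bar P_k$, define the i.i.d.\ nonnegative variables
\begin{align}\label{Z}
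Z_t=\frac{x-\min\{p_k(t),x\}}{x-\bar P_k}.
\end{align}
Substituting into \eqref{G} gives
\begin{align}\label{GZ}
G_k(x)=\Prob\{Z_1+\cdots+Z_{B-1}<B\}.
\end{align}
By \eqref{feige}, we obtain
\begin{align}\label{Glower}
x>\bar P_k\ \text{ and }\ \E[\min\{p_k,x\}]\geq\bar P_k\quad\Longrightarrow\quad G_k(x)\geq\kappa_B.
\end{align}

Let $\gamma\geq\gamma_B^*$, and suppose that a calibrated policy has $\E[p_k]>\bar P_k$.
Then $c_k>\bar P_k$, and \eqref{Glower} gives $4\gamma c_kG_k(c_k)>4\gamma\bar P_k\kappa_B\geq1$.
This contradicts Definition~\ref{def}.

Next, take any policy.
For each $k$ with $\E[p_k]>\bar P_k$, continuity provides $c\geq\bar P_k$ such that $\E[\min\{p_k,c\}]=\bar P_k$.
By Lemma~\ref{clip} and \eqref{Glower}, clipping device $k$ at $c$ decreases $L$ by at least
\[
\Big(\gamma\kappa_B-\frac1{4\bar P_k}\Big)\int_c^{P_k^{\max}}\Prob\{p_k>x\}\,\mathrm dx=\Big(\gamma\kappa_B-\frac1{4\bar P_k}\Big)\big(\E[p_k]-\bar P_k\big).
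\]
After all these devices are clipped, the loss is still at least $L^*$, which proves \eqref{errorbound}.

Finally, let $\gamma<\gamma_B^*$, and let device $k$ have the smallest budget.
Then $4\gamma\bar P_ka^{B-1}<1$, so Lemma~\ref{twostate} applies with some $b>a$.
Every global minimizer has $\E[p_k]-\bar P_k=\epsilon\bar P_kB(b-a)>0$.
The claim on the feasible probability follows from the law of large numbers.

\subsection{Proof of Theorem~\ref{violation}}\label{appC}

Consider a calibrated policy.
If $c_k=\bar P_k$, device $k$ never violates its budget.
Otherwise, define $Z_t$ by \eqref{Z} with $x=c_k$.
The violation event is $\{\sum_{t=1}^TZ_t<T\}$, and \eqref{GZ} gives
\begin{align}\label{cal}
\Prob\{Z_1+\cdots+Z_{B-1}<B\}\leq\frac1{4\gamma c_k}\leq\beta_k^{B-1}.
\end{align}
The upper bound in \eqref{sandwich} now follows from Theorem~\ref{tail}.

Suppose that $T$ divides $B$.
We use the following case of Finner's inequality \cite{finner}: if $Z_1,\ldots,Z_B$ are independent and the event $A_i$ is determined by $\{Z_t:t\neq i\}$, then $\Prob(\bigcap_{i=1}^BA_i)\leq\prod_{i=1}^B\Prob(A_i)^{1/(B-1)}$.
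Take $A_i=\{\sum_{t\leq B,\,t\neq i}Z_t<B\}$.
Splitting the $B$ variables into blocks of length $T$ and using \eqref{cal}, we get
\[
\Prob\Big\{\sum_{t=1}^TZ_t<T\Big\}^{B/T}\leq\Prob\Big\{\sum_{t=1}^BZ_t<B\Big\}\leq\Prob\Big(\bigcap_{i=1}^BA_i\Big)\leq\beta_k^B.
\]
Hence $V_{k,T}\leq\beta_k^T$.

For the lower bounds, apply Lemma~\ref{twostate} with any $b<\beta_k$.
The global minimizers are calibrated by Proposition~\ref{prop}.
If $N\sim\mathrm{Bin}(T,1-b)$ counts the rounds in the second state, then
\[
\sum_{t=1}^Tp_k(t)-T\bar P_k=\epsilon\bar P_k(T-BN).
\]
A violation therefore occurs exactly when $N<T/B$.
Letting $b\uparrow\beta_k$ gives the lower bound in \eqref{sandwich}, for every $\beta_k<1$.
This bound equals $\beta_k^T$ when $T\leq B$.
When $\beta_k\leq a$, its exponent is $d(a\|\beta_k)$ by Cram\'er's theorem.

\subsection{Proof of Theorem~\ref{cost}}\label{appD}

Take an offline design with finite expected time-average MSE $M_0$.
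Let $U$ be uniform on $\{1,\ldots,T\}$ and independent of everything else, and set
\[
u(\bm h)=\E\big[1/\eta(U)\,\big|\,\bm h(U)=\bm h\big],\qquad w_k(\bm h)=\E\big[\sqrt{p_k(U)/\eta(U)}\,\big|\,\bm h(U)=\bm h\big].
\]
Define a policy $\pi^\circ$ by $\eta^\circ=1/u$ and $p_k^\circ=w_k^2/u$, with $p_k^\circ=0$ if $u=0$.
The Cauchy--Schwarz inequality gives $p_k^\circ\leq\E[p_k(U)\mid\bm h(U)=\bm h]$.
Thus $p_k^\circ\leq P_k^{\max}$ and $\E[p_k^\circ]\leq\bar P_k$.
The MSE of $\pi^\circ$ is $\sum_k(w_k|h_k|-1)^2+\sigma^2u$, so $M(\pi^\circ)\leq M_0$ by Jensen's inequality.

Now divide $\eta^\circ$ and all $p_k^\circ$ by $1+\alpha$.
Only the noise term in \eqref{mse} changes, so the expected MSE is at most $(1+\alpha)M_0$.
By Hoeffding's inequality, the $k$-th expectation in \eqref{loss} is at most
\[
\int_{\alpha\bar P_k}^\infty e^{-2B(x/P_k^{\max})^2}\,\mathrm dx\leq\frac{P_k^{\max}}{\sqrt B}e^{-2B(\alpha\bar P_k/P_k^{\max})^2}.
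\]
These estimates bound $L^*$ from above.
Taking the infimum over offline designs and using $M(\pi)\leq L(\pi)$ proves \eqref{costbound}.

\subsection{Proof of Theorem~\ref{rayleigh}}\label{appE}

Write $u=1/\eta$ and $\mathcal L=\MSE+\sum_k\mu_k^*p_k$.

\emph{Step 1: The minimizer of $\mathcal L$.}
Fix $\bm h$ with nonzero entries.
In the variables $u$ and $w_k=\sqrt{p_ku}$,
\[
\mathcal L=\sum_k(w_k|h_k|-1)^2+\sigma^2u+\sum_k\mu_k^*\frac{w_k^2}{u},\qquad w_k^2\leq P_k^{\max}u.
\]
Here $0/0=0$, since a minimizer with $u=0$ has zero powers.
This problem is convex and its first term is strictly convex in $\bm w$, so the optimal $\bm w$ is unique.
Given $\bm w$, the objective is strictly convex in $u$ if $\bm w\neq\bm 0$, and strictly increasing otherwise.
The minimizer $(\bm p^*,u^*)$ is therefore unique.
Since $\mathcal L$ is continuous in $(\bm p,u)$ with compact sublevel sets, every minimizing sequence converges to it.

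For large $x$, on the event $\{\min_k|h_k|>x\}$, the choice $\eta=x$ and $p_k=x/|h_k|^2$ is admissible.
It gives $\mathcal L\leq(\sigma^2+\sum_j\mu_j^*)/x<\min\{1,\mu_k^*\bar P_k\}$.
On this event of positive probability, we must have $0<p_k^*<\bar P_k=\E[p_k^*]$.
Thus $v_k>0$, and the event $A_k=\{\epsilon\leq p_k^*\leq\bar P_k\}$ has positive probability for some $\epsilon>0$.

\emph{Step 2: Decomposition of the loss.}
For a policy $\pi$, let $\Delta=\E[\mathcal L(\pi)-\mathcal L(\pi^*)]\geq0$, $y_k=\sqrt B(\bar P_k-\E[p_k])$, and $W_k=B^{-1/2}\sum_{t=1}^B(p_k(t)-\E[p_k])$.
Then
\begin{align}
\sqrt B\big(M(\pi)-M(\pi^*)\big)&=\sqrt B\Delta+\sum_k\mu_k^*y_k,\label{decM}\\
\sqrt B\big(L(\pi)-M(\pi^*)\big)&=\sqrt B\Delta+\sum_k\Big[\mu_k^*y_k+\gamma\E[(W_k-y_k)_+]\Big].\label{decL}
\end{align}
By Jensen's inequality, each bracket is at least $\mu_k^*y_k+\gamma(-y_k)_+\geq0$.

Suppose that $p_k\to p_k^*$ in probability along a sequence of policies indexed by $B$.
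The powers are bounded, so the Lindeberg theorem shows that $W_k$ converges in law to $v_kX$, where $X$ is standard Gaussian.
The second moments are bounded, so the convergence also holds in the Wasserstein-1 distance.
The $k$-th bracket therefore equals $\Phi_k(y_k)+o(1)$, uniformly in $y_k$, where
\[
\Phi_k(y)=\mu_k^*y+\gamma\E[(v_kX-y)_+].
\]
Since $\Phi_k'(y)=\mu_k^*-\gamma Q(y/v_k)$, this function is strictly convex with minimizer $v_kz_k$.

\emph{Step 3: An upper bound on $L^*$.}
Keep $\eta^*$ and set $p_k=p_k^*-v_kz_k\ind\{A_k\}/(\sqrt B\,\Prob(A_k))$.
This policy is admissible for large $B$ and has $y_k=v_kz_k$.
For fixed $u$, the function $\mathcal L$ is separable in the powers.
On $A_k$, its derivative in $p_k$ vanishes at $p_k^*$, which forces $\sqrt{p_k^*u^*}|h_k|<1$.
Its second derivative $\frac12\sqrt{u^*}|h_k|p_k^{-3/2}$ is thus uniformly bounded on $A_k$ for $p_k\geq\epsilon/2$.
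Hence $\Delta=O(1/B)$, and Step 2 gives
\[
\sqrt B\big(L^*-M(\pi^*)\big)\leq\sum_k\min\Phi_k+o(1).
\]

\emph{Step 4: The near-minimizers.}
For $\pi_B$, Step 3 and \eqref{decL} imply $\Delta\to0$.
Every subsequence then has a further subsequence along which $\mathcal L(\pi_B)\to\mathcal L(\pi^*)$ almost surely.
By Step 1, $p_k\to p_k^*$ in probability.
Steps 2 and 3 now yield
\[
\sqrt B\Delta+\sum_k\big(\Phi_k(y_k)-\min\Phi_k\big)\to0.
\]
Therefore $\sqrt B\Delta\to0$ and $y_k\to v_kz_k$, and \eqref{limit} follows from \eqref{decM}.
Finally, the violation event is $\{T^{-1/2}\sum_{t=1}^T(p_k(t)-\E[p_k])>\sqrt{T/B}\,y_k\}$.
By the Lindeberg theorem, its probability tends to $Q(\sqrt\tau z_k)$.

\subsection{Proof of Lemmas}\label{appF}

\noindent\textbf{Proof of Lemma~\ref{ode}.}
All expectations are under $\Prob_s$.
Let $Z=Z_1$ and $\tilde Z=Z_B$, so that $\tilde Z$ is independent of $Z_1,\ldots,Z_n$.
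Define
\[
\tilde S=S-Z+\tilde Z,\quad I=\ind\{S<B\},\quad\tilde I=\ind\{\tilde S<B\},\quad D=(Z-\tilde Z)_+.
\]
For a bounded function $Y$ of $Z_1,\ldots,Z_B$, let $\tilde Y$ be its value when $Z$ and $\tilde Z$ are exchanged.
By exchangeability, $\E_s[(Z-\tilde Z)Y]=\E_s[D(Y-\tilde Y)]$.

We apply this identity to $Y=\tilde I$, $Y=Z\tilde I$, and $Y=(S-nm)I$.
To evaluate the left sides, note that $Z$ is independent of $(\tilde Z,\tilde I)$, that $\tilde Z$ is independent of $S$, and that $\E_s[(S-nm)I]=0$.
Using also \eqref{derivs} and $\E_s[Z^2]-\nu m=\nu'+\nu\ell$, we obtain
\begin{align}
b^n\ell&=\E_s\big[D(\tilde I-I)\big],\label{id1}\\
b^n(\nu'+\nu\ell)&=\E_s\big[D(Z\tilde I-\tilde ZI)\big],\label{id2}\\
b^nm'&=\E_s\big[D\big((S-nm)I-(\tilde S-nm)\tilde I\big)\big].\label{id3}
\end{align}
On $\{D>0\}$, we have $\tilde I-I=\ind\{\tilde S<B\leq S\}$, so \eqref{id1} gives $\ell\geq0$.
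Subtracting \eqref{id3} from \eqref{id2} and using $Z+\tilde S=\tilde Z+S$ gives
\[
b^n(\ell'+\nu\ell)=\E_s\big[D(S+\tilde Z-nm)(\tilde I-I)\big]\geq(B-nm)\,b^n\ell.
\]
The inequality follows from \eqref{id1}, because $\tilde Z\geq0$ and $S\geq B$ wherever $D(\tilde I-I)\neq0$.
Since $\nu=\ell+m$ and $n+1=B$, this is the claimed bound $\ell'+\ell^2\geq B(1-m)\ell$.

\medskip
\noindent\textbf{Proof of Lemma~\ref{clip}.}
With $\eta$ fixed and $r=\sqrt{x/\eta}\,|h_k|$, the derivative of $(r-1)^2$ in $x$ is $r(r-1)/x\geq-1/(4x)$.
Integrating from $\min\{p_k,c\}$ to $p_k$ and taking expectations gives
\[
M(\pi)-M(\pi')\geq-\int_c^{P_k^{\max}}\frac{\Prob\{p_k>x\}}{4x}\,\mathrm dx.
\]
For a fixed batch, the map $x\mapsto(\frac1B\sum_{t=1}^B\min\{p_k(t),x\}-\bar P_k)_+$ is continuous and piecewise linear.
Outside finitely many points, its derivative is
\[
\frac1B\sum_{i=1}^B\ind\{p_k(i)>x\}\,\ind\Big\{x+\sum_{t\neq i}\min\{p_k(t),x\}>B\bar P_k\Big\}.
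\]
By independence, the expectation of this expression is $\Prob\{p_k>x\}G_k(x)$.
Integrating over $[c,P_k^{\max}]$, multiplying by $\gamma$, and adding the two contributions proves \eqref{clipeq}.

\medskip
\noindent\textbf{Proof of Lemma~\ref{twostate}.}
Write $\bar P=\bar P_k$, $b_1=b$, and $b_2=1-b$.
Let $\mathcal J$ be the set of devices with average budget $\bar P$, and let $J=|\mathcal J|$.
For $\epsilon\in(0,1)$, define
\begin{align*}
x_1&=(1+\epsilon)\bar P, & \omega_1&=b^{B-1}+\epsilon(B-1)(1-b)b^{B-2},\\
x_2&=(1-(B-1)\epsilon)\bar P, & \omega_2&=\epsilon b^{B-1}.
\end{align*}
Choose $\epsilon$ so small that $0<x_i<\min_{j\in\mathcal J}P_j^{\max}$ and $0<\gamma x_i\omega_i<1/4$ for $i=1,2$.
The function $y/(1+y)^2$ takes every value in $(0,1/4)$ for $y>0$.
Hence there are $g_i>0$ with
\begin{align}\label{gain}
\frac{g_i}{(1+g_ix_i)^2}=\gamma\omega_i,\qquad i=1,2.
\end{align}
Since $x_1>x_2$ and $\omega_1>\omega_2$, we have $g_1\neq g_2$.
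In state $i$, let $h_j=\sigma\sqrt{g_i/J}$ for $j\in\mathcal J$, and let $h_j=0$ for any other device.

Consider any policy, and let $q_i$ be the mean of the powers of the devices in $\mathcal J$ in state $i$.
Minimizing \eqref{mse} over $\eta$ and applying the Cauchy--Schwarz inequality gives, in state $i$,
\begin{align}\label{mselower}
\MSE\geq K-\frac{g_i\big(\sum_{j\in\mathcal J}\sqrt{p_j}\big)^2}{J(1+g_iq_i)}\geq K-J+\frac{J}{1+g_iq_i}.
\end{align}
The second inequality is an equality exactly when the powers in $\mathcal J$ coincide.

Let $N$ count the samples of a batch that are in state 2, and let $\xi=\ind\{N=0\}+\epsilon\ind\{N=1\}$.
Given that one specified sample is in state $i$, the conditional mean of $\xi$ is $\omega_i$.
Since $0\leq\xi\leq1$, we have $(y)_+\geq\xi y$ for every $y$.
We apply this to the penalties of the devices in $\mathcal J$, bound the other penalties by zero, and add \eqref{mselower} to get
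\begin{align}\label{Llower}
L(\pi)\geq K-J-J\gamma\bar P\,\E[\xi]+J\sum_{i=1}^2b_i\Big(\frac1{1+g_iq_i}+\gamma\omega_iq_i\Big).
\end{align}
By strict convexity and \eqref{gain}, the right side is minimized only at $q_i=x_i$.

Now let every device in $\mathcal J$ use $x_i$ in state $i$, let the others be silent, and choose $\eta$ optimally.
The batch excess of each device in $\mathcal J$ is $y=\epsilon\bar P(1-N)$, for which $(y)_+=\xi y$.
Thus \eqref{Llower} is an equality and this policy is a global minimizer.
Every global minimizer must have $q_i=x_i$ and equality in \eqref{mselower}, so it uses the same powers in $\mathcal J$.

Finally, the optimal $\eta$ gives $r\triangleq\sqrt{x_i/\eta}\,|h_k|=g_ix_i/(1+g_ix_i)\in(0,1)$ in state $i$.
The policy therefore has the form \eqref{layer}, with all dual variables equal to $|h_k|^2(1-r)/(r\eta)>0$.

\begin{thebibliography}{99}

\bibitem{cao2020} X. Cao, G. Zhu, J. Xu, and K. Huang, ``Optimized power control for over-the-air computation in fading channels,'' \emph{IEEE Trans. Wireless Commun.}, 2020, arXiv:1906.06858.

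\bibitem{cao2022} X. Cao, G. Zhu, J. Xu, Z. Wang, and S. Cui, ``Optimized power control design for over-the-air federated edge learning,'' arXiv:2106.09316, 2021.

\bibitem{zou} Y. Zou, Z. Wang, X. Chen, H. Zhou, and Y. Zhou, ``Knowledge-guided learning for transceiver design in over-the-air federated learning,'' arXiv:2203.14753, 2022.

\bibitem{eisen} M. Eisen, C. Zhang, L. F. O. Chamon, D. D. Lee, and A. Ribeiro, ``Learning optimal resource allocations in wireless systems,'' \emph{IEEE Trans. Signal Process.}, vol. 67, no. 10, 2019.

\bibitem{lee} H. Lee, S. H. Lee, and T. Q. S. Quek, ``Deep learning for distributed optimization: Applications to wireless resource management,'' arXiv:1905.13378, 2019.

\bibitem{sun} C. Sun, C. She, and C. Yang, ``Unsupervised deep learning for optimizing wireless systems with instantaneous and statistic constraints,'' arXiv:2006.01641, 2020.

\bibitem{clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

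\bibitem{bosak} A. Bos\'ak, A. Kliachkin, G. Bareilles, A. Gehret, A. Shafiei, J. Lep\v{s}ov\'a, and J. Mare\v{c}ek, ``Stochastic penalty-barrier method for constrained machine learning,'' arXiv:2605.18618, 2026.

\bibitem{feige} U. Feige, ``On sums of independent random variables with unbounded variance and estimating the average degree in a graph,'' \emph{SIAM J. Comput.}, vol. 35, no. 4, pp. 964--984, 2006.

\bibitem{egozcue} M. Egozcue and L. Fuentes Garc\'ia, ``A short proof of Feige's conjecture for identically distributed random variables,'' arXiv:2509.19949, 2025.

\bibitem{fu} W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang, and Z. Zhou, ``Sharp small-deviation inequalities for sums of independent nonnegative random variables,'' arXiv:2607.23980, 2026.

\bibitem{nie} Z. Nie and J. Wei, ``On Feige's conjecture,'' arXiv:2607.24528, 2026.

\bibitem{vlassis} N. Vlassis and P. S. Thomas, ``An exact distribution-free test for means of nonnegative random variables,'' arXiv:2607.08415, 2026.

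\bibitem{ling} Z. Ling, ``On Samuels' conjecture,'' arXiv:2608.18392, 2026.

\bibitem{han} Y. Han and Z. Nie, ``A sharp refinement of Samuels' inequality via cap moves,'' arXiv:2608.22816, 2026.

\bibitem{arrow} K. J. Arrow, T. Harris, and J. Marschak, ``Optimal inventory policy,'' \emph{Econometrica}, vol. 19, no. 3, pp. 250--272, 1951.

\bibitem{finner} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol. 20, no. 4, pp. 1893--1901, 1992.

\end{thebibliography}

\end{document}
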